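# A Local Limit Theorem for the Glauber Dynamics of Neural Networks with a Growing Number of Mean Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of $N$ neurons that interact through $d$ mean fields, where $d$ may grow with $N$. The joint law of all mean fields is compared, in $L^1$, with a Gaussian that moves along a stable mean field trajectory. For block models the error is $O(d/\sqrt N)$ for up to $e^{cN/d}$ iterations, and both the error and the exponent are of optimal order. No block structure is required. In the Hopfield model with $p$ random patterns, retrieval is described with error $O(p/\sqrt N)$ for up to $e^{cN}$ iterations, and the condition $p=o(\sqrt N)$ is sharp. This extends a theorem of Koch, which covers fixed $d$ or $p$ and $o(N^{3/2})$ iterations.

## 1. Introduction and Results

Let $S\in\{1,-1\}^N$ have energy $-\frac12\langle S,JS\rangle$, with $J$ symmetric. In step $k$ of the Glauber dynamics, a site $I_k$ is drawn uniformly. Its spin is replaced by $\sigma_k=\pm1$ with probability proportional to $\exp(\pm h_{I_k}(k-1))$, where
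$$h_i(k)=\beta\sum_{j\ne i}J_{ij}S_j(k).$$
The initial configuration $S(0)$ is deterministic unless stated otherwise.

Koch [1] treated matrices $J$ with a fixed number $d$ of distinct rows. He showed that, near a nondegenerate minimum of the free energy, the law of the block magnetizations is approximated in $L^1$ by an Ornstein–Uhlenbeck semigroup for $o(N^{3/2})$ steps. We determine how far such an approximation extends, in dimension and in time.

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $|\cdot|_q$ for the $\ell^q$ norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the total variation norm of a measure. Scalar functions act on vectors componentwise. Fix a constant $\kappa\ge2$.

**Assumption (A1).** *We have $\beta J=\Phi^*K\Phi$, where $\|K\|\le\kappa$ and $\Phi$ is a $d\times N$ matrix with $\Phi\Phi^*=\mathrm I$.*

The mean fields are the components of $X(n)=\Phi S(n)$. They need not form a Markov chain. Denote the columns of $\Phi$ by $a_i$, and set
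$$\varepsilon=\max_i|a_i|^2,\qquad \eta=\varepsilon\sqrt N .$$
In our examples, $\varepsilon$ is of order $d/N$ and $\eta$ is of order $d/\sqrt N$. We also need an aperiodicity condition. Let $\Lambda'=\{\tau\in\mathbb R^d:\langle a_i,\tau\rangle\in\pi\mathbb Z\text{ for all }i\}$.

**Assumption (A2).** *The vectors $2a_i$ generate a lattice $\Lambda$ of covolume at least $N^{-\kappa d}$. Moreover,*
$$\sum_{i\in G}\sin^2\langle a_i,\tau\rangle\ge\kappa^{-1}\min\{\operatorname{dist}(\tau,\Lambda')^2,N\},\qquad\tau\in\mathbb R^d,\tag{1.1}$$
*for every set $G$ of at least $(1-1/\kappa)N$ sites that contains all $i$ with $\beta\sum_j|J_{ij}|\le\kappa$.*

In a *block model*, the sites are partitioned into $d$ blocks $\mathcal B_k$ of size at least $N/(\kappa d)$, the coupling $J_{ij}$ depends only on the blocks of $i$ and $j$, and $\beta\sum_j|J_{ij}|\le\kappa$ for all $i$. Both assumptions then hold (for $\kappa\geq3$) with $a_i=|\mathcal B_k|^{-1/2}e_k$ for $i\in\mathcal B_k$, since $|\sin s|\ge\frac2\pi\operatorname{dist}(s,\pi\mathbb Z)$. The models of [1] are of this type.

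The mean field trajectory is defined by
$$\dot m=\tanh\theta-m,\qquad\theta=\beta Jm,\qquad m(0)=S(0),\qquad x=\Phi m .$$
Thus $\dot x=\Phi\tanh(\Phi^*Kx)-x$. Put $Q(x)=\Phi\operatorname{diag}(\operatorname{sech}^2\Phi^*Kx)\Phi^*$ and
$$B(t)=\mathrm I-Q(x(t))K,\qquad D(t)=2\sum_i(1-m_i\tanh\theta_i)\,a_ia_i^*-N^{-1}\dot x\dot x^* .$$
The matrix $D$ is the covariance of $\sqrt N a_I(\sigma-\sigma')$, where $I$ is uniform and, given $I$, the spins $\sigma,\sigma'$ are independent with means $\tanh\theta_I$ and $m_I$. Hence $0\le D\le4\mathrm I$. Let $\Psi$ solve $\partial_t\Psi(t,s)=-B(t)\Psi(t,s)$ with $\Psi(s,s)=\mathrm I$, and define
$$\Sigma(t)=\int_0^t\Psi(t,s)D(s)\Psi(t,s)^*\,ds.\tag{1.2}$$

**Assumption (A3).** *We have $\|\Psi(t,s)\|\le\kappa e^{-(t-s)/\kappa}$ for $0\le s\le t\le n/N$.*

If $n/N$ is bounded, this holds for every $S(0)$ after enlarging $\kappa$.

Let $U$ be uniform on the Voronoi cell of $\Lambda$ and independent of the dynamics. With $t=n/N$, set
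$$\mathcal E(n)=\big\|\operatorname{Law}(X(n)+U)-\mathcal N(x(t),\Sigma(t))\big\|_1 .$$
Let $\overline{\mathcal E}(n)\le\mathcal E(n)$ be the $\ell^1$ distance between the law of $X(n)$ and the masses that this Gaussian gives to the cells of $X(0)+\Lambda$. This is the distance used in [1].

**Theorem 1.1.** *There are $c,C>0$, depending only on $\kappa$, such that (A1)–(A3) imply*
$$\mathcal E(n)\le C\eta\qquad\text{whenever}\quad N/\kappa\le n\le e^{c/\varepsilon}.$$

Near a minimum of the free energy this takes the form considered in [1]. Suppose that $y=\Phi\tanh(\Phi^*Ky)$, and write $Q=Q(y)$ and $B=\mathrm I-QK$. Let $T_t$ be the semigroup that maps $\delta_u$ to $\mathcal N(e^{-tB}u,(\mathrm I-e^{-2tB})B^{-1}Q)$.

**Corollary 1.2.** *In a block model, assume that the Hessian $Q^{-1}-K$ is at least $\kappa^{-1}\mathrm I$. Let $u=X(0)-y$ be random, with $\mathbb E\langle v,u\rangle^4\le\kappa'$ for all unit vectors $v$. Then*
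$$\big\|\operatorname{Law}(X(n)-y+U)-T_{n/N}\operatorname{Law}(u)\big\|_1\le C\frac d{\sqrt N},\qquad N/\kappa\le n\le e^{cN/d},$$
*where $c=c(\kappa)>0$ and $C=C(\kappa,\kappa')$.*

In the next two statements $\beta>1$ is fixed, and $s_*$ is the positive solution of $s=\tanh\beta s$.

**Proposition 1.3.** *Take $d$ blocks of size $\ell=N/d$, with $\ell/\ln N\to\infty$. Let $J_{ij}=1/\ell$ within blocks and $J_{ij}=0$ otherwise. Let $\mathcal S_0$ consist of the configurations whose block averages are all within a small fixed distance of $s_*$. Then (A1)–(A3) hold with a fixed $\kappa$ for all $S(0)\in\mathcal S_0$ and all $n$. For large $N$,*

*(a) $\max_{S(0)\in\mathcal S_0}\overline{\mathcal E}(N^2)\ge c\min\{1,d/\sqrt N\}$;*

*(b) $\overline{\mathcal E}(n)\ge1-o(1)$ for $S(0)\in\mathcal S_0$ and $n\ge e^{CN/d}$.*

In the Hopfield model $J=N^{-1}\Xi^*\Xi$, where $\Xi$ is a $p\times N$ matrix of independent fair signs. Its rows are the patterns $\xi^\mu$. In place of $2^p$ blocks we use $d=p$ and $\Phi=(\Xi\Xi^*)^{-1/2}\Xi$. Then $X$ is an invertible linear image of the overlap vector $N^{-1}\Xi S$.

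**Theorem 1.4.** *Let $p\ln N=o(N)$ and $0<s_0\le s_*$. There are $\delta,c,C>0$ such that the following holds almost surely for large $N$. Call $S(0)$ admissible if its overlap vector is within $\delta$ of $se_\mu$, for some $\mu$ and some $s_0\le|s|\le1$.*

*(a) For every admissible $S(0)$ and all $N\le n\le e^{cN}$, we have $\mathcal E(n)\le Cp/\sqrt N$.*

*(b) If $\liminf p/\sqrt N>0$, then the maximum of $\overline{\mathcal E}(N^2)$ over admissible $S(0)$ is bounded away from zero.*

**Remarks.**

1) For fixed $d$, Gaussian limits of the type (1.2) go back to Kurtz [2]; see also Remark 2 in [1]. Prodhomme [3] obtained pathwise approximations on long time scales, and Wasserstein convergence of marginals up to exponential times. Barbour, Luczak and Xia [4] approximated the quasi-equilibrium in total variation, with error $O(N^{-1/2}\ln N)$. The approach to equilibrium is analyzed in [5,6]. These results concern a fixed number of variables that form a Markov chain.

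2) For the Hopfield model with growing $p$, central limit theorems are due to Gentz [7] and, for $p=o(N)$, to Bovier and Gayrard [8]. They give weak convergence of finitely many overlaps in equilibrium. Theorem 1.4 controls all $p$ overlaps jointly, in total variation and out of equilibrium. Part (b) concerns the mean field Gaussian. It does not exclude that a corrected centering works for larger $p$.

3) The main step of the proof is to represent the last updates exactly as a mixture of independent spins. It combines the Pólya–Gamma identity [9], used for inference in kinetic Ising models in [10], with the Hubbard–Stratonovich transformation. Lemma 2.1 uses the classical tilted Fourier inversion. For densities of independent sums with $d^2\ll N$, see Katsevich [11]. The weights $\frac13,\frac23$ in Lemma 2.2 are familiar from martingale expansions [12].

## 2. Proofs

Through the proof of Corollary 1.2 we may assume that $\eta$ is smaller than a suitable constant, since all distances are at most $2$. As $d=\sum|a_i|^2\le N\varepsilon$, we have
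$$N^{-1}\le\varepsilon\le d\varepsilon\le\eta^2,\qquad\varepsilon\le N^{-1/2}.$$
So $N$ is large, and $e^{-c/\varepsilon}$ is smaller than any given power of $1/N$. We write $O_2(\delta)$ for a random vector or matrix whose norm $|\cdot|$ is at most $C\delta$ in $L^2$.

We use four elementary bounds. In the second, the columns of $F$ have length $O(\sqrt\varepsilon)$. In the third, which follows from Pinsker's inequality, $C_1\ge c\mathrm I$.
$$|\Phi^*v|_4^2\le\sqrt\varepsilon\,|v|^2,\tag{2.1}$$
$$|F\operatorname{diag}(v)F'^*|\le C\sqrt\varepsilon\,\|F'\|\,|v|,\tag{2.2}$$
$$\|\mathcal N(x_1,C_1)-\mathcal N(x_2,C_2)\|_1\le C(|x_1-x_2|+|C_1-C_2|),\tag{2.3}$$
$$|\operatorname{Cov}(Y+Y')-\operatorname{Cov}Y|\le2\big(\|\operatorname{Cov}Y\|\,\mathbb E|Y'|^2\big)^{1/2}+\mathbb E|Y'|^2.\tag{2.4}$$

For a random vector $X$ in a coset of $\Lambda$, define
$$\mathsf d(X)=\|\operatorname{Law}(X+U)-\mathcal N(\mathbb EX,\operatorname{Cov}X)\|_1 .$$
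The same quantity for a conditional law is denoted by $\mathsf d(X|\mathcal G)$.

We first treat independent spins. Let $\Gamma$ be a matrix with at most $N$ columns $\Gamma_k$, whose nonzero columns are vectors $a_i$ with distinct indices $i$. In particular $\|\Gamma\|\le1$.

**Lemma 2.1.** *Let $X=x_0+\Gamma\sigma$, where the spins $\sigma_k$ are independent with variances $v_k$, and suppose that $C_0=\operatorname{Cov}X\ge c_0\mathrm I$. There are $\delta,C>0$, depending only on $c_0$, such that $\mathsf d(X)\le C\eta+2\mathcal I(v)$. Here*
$$\mathcal I(v)=\int\exp\Big(-\frac14\sum_kv_k\sin^2\langle\Gamma_k,\tau\rangle\Big)d\tau ,$$
*and the integral is over those $\tau\in\mathbb R^d/\Lambda'$ with $\operatorname{dist}(\tau,\Lambda')>r:=\delta/\sqrt\varepsilon$.*

**Proof.** We may assume that $\mathbb EX=0$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. For $|\zeta|\le2r$ we have $|\langle\Gamma_k,\zeta\rangle|\le2\delta$. Expanding the cumulant function of each spin gives
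$$\mathbb Ee^{\langle\zeta,X\rangle}=e^{\frac12\langle\zeta,C_0\zeta\rangle+R(\zeta)},\qquad|R|\le C\delta|\zeta|^2,\qquad|\nabla R|\le CT^2,$$
where $R$ is holomorphic and $T=|\Gamma^*\zeta|_4$.

Let $\zeta=\alpha+i\tau$, with $\alpha,\tau$ independent of law $\mathcal N(0,C_0^{-1})$. Then $\mathbb P(|\zeta|>r)\le C\eta^2/\delta^2$. Let $\nu$ be the law of $\zeta$ conditioned on $|\zeta|\le2r$. We claim that
$$\mathbb E_\nu|e^R-1|^2\le C\eta^2.\tag{2.5}$$

Minkowski's inequality gives $\mathbb ET^8\le C\eta^4$. By (2.1), $T$ is $\varepsilon^{1/4}$-Lipschitz, so $T'=\varepsilon^{-1/4}(T-\mathbb ET)_+$ has uniformly Gaussian tails. On the ball, $T^2\le4\delta^2/\sqrt\varepsilon$, and therefore $T^4\le C\eta^2+32\delta^2T'^2$. For any given constant $C_1$, we can thus choose $\delta$ so that $\mathbb E_\nu e^{2C_1T^4}\le C$. By Cauchy–Schwarz, $\mathbb E_\nu e^{C_1T^4}\le1+C\eta^2$.

The measure $\nu$ is uniformly log-concave. It therefore satisfies logarithmic Sobolev and Poincaré inequalities with constants depending only on $c_0$ (Bakry–Émery). We now argue as in [13]. Put $Z=\mathbb E_\nu|e^R|^2$ and $\nu'=Z^{-1}|e^R|^2\nu$. The logarithmic Sobolev inequality and the entropy inequality give
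$$H(\nu'|\nu)\le C_2\mathbb E_{\nu'}T^4,\qquad2C_2\mathbb E_{\nu'}T^4\le H(\nu'|\nu)+\ln\mathbb E_\nu e^{2C_2T^4}.$$
Hence $\mathbb E_{\nu'}T^4\le C\eta^2$. Since $\nu$ is invariant under $\zeta\mapsto e^{i\vartheta}\zeta$, the mean value property gives $\mathbb E_\nu e^R=1$. The Poincaré inequality now yields $Z-1\le CZ\eta^2$, which proves (2.5).

For $x\in\mathbb R^d$, let $x+w$ be the nearest point of the coset. Successive rounding along $d$ linearly independent vectors $2a_i$ shows that $|w|\le\sqrt{d\varepsilon}\le\eta$. Let $\varphi$ be the density of $\mathcal N(0,C_0)$, let $q\varphi$ be the density of $X+U$, and take $\alpha=C_0^{-1}x$. Fourier inversion gives
$$q(x)\varphi(x)=(2\pi)^{-d}\int_{\mathbb R^d/\Lambda'}\mathbb Ee^{\langle\alpha+i\tau,X-x-w\rangle}d\tau .$$
Nonzero vectors of $\Lambda'$ have length at least $\pi/\sqrt\varepsilon$, so the ball $|\tau|\le r$ embeds in the torus. A spin of variance $v$ satisfies $|\mathbb Ee^{is\sigma}|^2=1-v\sin^2s$, and a tilt with $|\alpha|\le r$ reduces each variance by at most a factor $2$. For such $\alpha$ we obtain
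$$\Big|q(x)e^{\langle\alpha,w\rangle}-\mathbb E_\tau\big[e^{R(\zeta)-i\langle\tau,w\rangle};|\tau|\le r\big]\Big|\le(2\pi)^{-d/2}e^{C\delta|\alpha|^2}\mathcal I(v).$$
Let $x$ have density $\varphi$. For small $\delta$, the right side has mean at most $\mathcal I(v)$. Also $\mathbb E|\langle\tau,w\rangle|\le C\eta$, and $(1-q)_+\le|qe^s-1|+|s|$ for real $s$. Thus (2.5) implies
$$\tfrac12\mathsf d(X)=\mathbb E(1-q)_+\le C\eta+\mathcal I(v)+\mathbb E|\langle\alpha,w\rangle| .$$

To bound the last term, let $|\Lambda|$ be the covolume. Poisson summation and a packing bound give, for every $x$,
$$|\Lambda|\sum_{z\in\Lambda}\varphi(x+z)\le1+\sum_{j\ge1}(2j+3)^de^{-c_0\pi^2j^2/2\varepsilon}\le2 .$$
With $e=w/|w|$ we have $\varphi(x)|\langle\alpha,w\rangle|\le C\eta\,[\varphi(x+e)+\varphi(x-e)]$. Summing over the lattice at fixed $w$, and then integrating $w$ over a cell, we find $\mathbb E|\langle\alpha,w\rangle|\le C\eta$. ∎

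The next lemma removes a conditioning. It will be applied three times.

**Lemma 2.2.** *Let $\xi_k$ be finitely many martingale differences in $\mathbb R^d$, for any filtration, with conditional covariances $V_k$. Let $x_0$, $C_0\ge c_0\mathrm I$ and $0\le V\le c_0^{-1}\mathrm I$ be deterministic. Suppose that $\delta\le1$ and*
$$\mathbb E[X|\mathcal G]=x_0+\sum\xi_k+O_2(\delta),\qquad\sum\mathbb E|\xi_k|^4\le C\delta^2,$$
$$\mathbb E|\operatorname{Cov}(X|\mathcal G)-C_0|+\mathbb E\Big|\sum V_k-V\Big|\le C\delta .$$
*Then $|\mathbb EX-x_0|+|\operatorname{Cov}X-C_0-V|\le C'\delta$ and $\mathsf d(X)\le\mathbb E\,\mathsf d(X|\mathcal G)+C'\delta$.*

**Proof.** The first claim follows from (2.4) and the law of total covariance. For $|f|\le1$, put $F(x,A)=\int f\,d\mathcal N(x,A)$ if $A>0$, and $F=0$ otherwise. By (2.3), it remains to prove that
$$\Big|\mathbb EF\Big(\sum\xi_k,C_0\Big)-F(0,C_0+V)\Big|\le C\delta.\tag{2.6}$$

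Let $A\ge\frac12c_0\mathrm I$, $W\ge0$ and $s=|\xi|^2+\operatorname{tr}W$, and write $L_W=\operatorname{tr}(W\nabla^2)$. Then
$$F(x+\xi,A-W)=\Big[1+\partial_\xi+\tfrac12(\partial_\xi^2-L_W)+\tfrac16(\partial_\xi^3-3\partial_\xi L_W)\Big]F(x,A)+O(s^2).$$
Indeed, derivatives of $F$ along unit vectors are bounded independently of $d$ when the covariance is at least $c_0\mathrm I/4$. For $s\le c_0/4$ the formula is Taylor's theorem for $r\mapsto F(x+r\xi,A-r^2W)$, combined with the heat equation. For larger $s$, every term is $O(s^2)$.

Apply this with $\xi=\xi_k$ and $W=W_k=\frac13\xi_k\xi_k^*+\frac23V_k$. The terms of orders one, two and three have conditional mean zero. Start from $(0,C_0+V)$, and stop when the remaining covariance first fails to be at least $\frac12c_0\mathrm I$. The total change in expectation is $O(\delta^2)$.

By orthogonality of martingale differences, $\mathbb E|\sum W_k-V|\le C\delta$. The remaining covariance decreases with $k$, so stopping occurs with probability $O(\delta)$. Now (2.3) gives (2.6). ∎

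We next linearize the dynamics. Let $\mathcal F_k$ be its filtration, let $t_k=k/N$, and define $\Delta_k,Z_k,R_k$ by
$$\Delta_k=X(k)-\mathbb E[X(k)|\mathcal F_{k-1}],\qquad Z_k=\sum_{l\le k}\Psi(t_k,t_l)\Delta_l,\qquad X(k)=x(t_k)+Z_k+R_k .$$
Then $|\Delta_k|\le4\sqrt\varepsilon$ and $D_k:=N\,\mathbb E[\Delta_k\Delta_k^*|\mathcal F_{k-1}]\le4\mathrm I$. We abbreviate $\Psi_k=\Psi(t_n,t_k)$.

**Lemma 2.3.** *Assume (A1), (A3) and $n\le e^{c/\varepsilon}$. For $k\le n$,*
$$\mathbb E|R_k|^2+\mathbb E|h(k)-\theta(t_k)|_4^4\le C\eta^2.\tag{2.7}$$
*For $0\le j\le l\le n$,*
$$\mathbb E\Big|\frac1N\sum_{j<k\le l}\Psi_kD_k\Psi_k^*-\int_{t_j}^{t_l}\Psi(t_n,s)D(s)\Psi(t_n,s)^*ds\Big|\le C\eta.\tag{2.8}$$

**Proof.** For a unit vector $v$, the martingale Bernstein inequality gives
$$\mathbb P(|\langle v,Z_k\rangle|>r)\le2\exp\big(-cr^2/(1+r\sqrt\varepsilon)\big).$$
Hence $q_k=|\Phi^*KZ_k|_4^2$ satisfies $\mathbb Eq_k^2\le CN\varepsilon^2=C\eta^2$. Take a $\frac12$-net of the sphere with at most $5^d$ points, and recall that $d\le\eta^2/\varepsilon$. For a small fixed $\delta$, the event
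$$\mathcal A=\{|Z_k|\le\delta/\sqrt\varepsilon\text{ for all }k\le n\}$$
then has probability at least $1-e^{-c/\varepsilon}$, provided $c$ and $\eta$ are small enough.

Since $\beta|J_{ii}|\le\kappa\varepsilon$, we have $h(k)=\theta(t_k)+\Phi^*K(Z_k+R_k)+O(\eta)$ in Euclidean norm. Furthermore
$$\mathbb E[X(k+1)|\mathcal F_k]=X(k)+N^{-1}\big(\Phi\tanh h(k)-X(k)\big).$$
We also have $|\ddot m|\le C\sqrt N$ and $|Z_k+R_k|\le2\sqrt N$, and (2.2) gives $|\dot B|+|\dot D|\le C\sqrt{\varepsilon N}$. Taylor expansion and (2.1) therefore yield
$$R_{k+1}=\Psi(t_{k+1},t_k)R_k+N^{-1}O\big(\eta+q_k+\sqrt\varepsilon|R_k|^2\big).$$
By (A3),
$$|R_k|\le\frac CN\sum_{l<k}e^{-(k-l)/\kappa N}\big(\eta+q_l+\sqrt\varepsilon|R_l|^2\big).$$
On $\mathcal A$ we have $q_l\le\kappa^2\delta^2/\sqrt\varepsilon$. For small $\delta$, induction gives $|R_k|\le\delta/\sqrt\varepsilon$ there. Thus $r=\max_k\|R_k1_{\mathcal A}\|_{L^2}$ satisfies $r\le C\eta+C\delta r$, so $r\le C\eta$. On $\mathcal A$ we also have $|h(k)-\theta(t_k)|_4^2\le C(\eta+q_k+|R_k|)$. Outside $\mathcal A$, all quantities are polynomially bounded in $N$. This proves (2.7), and consequently
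$$\mathbb E|h(k)-\theta(t_k)|^2+\mathbb E|X(k)-x(t_k)|^2\le CN\varepsilon.\tag{2.9}$$

The matrix $D_{k+1}$ is obtained from $D(t_k)$ by replacing $\theta$ with $h(k)$, $\dot x$ with $\Phi\tanh h(k)-X(k)$, and $m$ with $S(k)$. By (2.2) and (2.9), the first two replacements cost $O_2(\eta)$. For the third, define
$$w(k)=\sum_{l\le k}(1-1/N)^{k-l}\big(S(l)-\mathbb E[S(l)|\mathcal F_{l-1}]\big).$$
Then
$$(S-w)(k+1)=(1-1/N)(S-w)(k)+N^{-1}\tanh h(k).\tag{2.10}$$
Comparison with the equation for $m$ gives $S(k)-m(t_k)=w(k)+O_2(\sqrt{N\varepsilon})$.

The linear map $v\mapsto\sum_iv_i\tanh\theta_i(t_k)\,a_ia_i^*$ has norm at most $\sqrt\varepsilon$ on $\ell^2$ and at most $\varepsilon$ on $\ell^1$. The martingale differences $S(l)-\mathbb E[S(l)|\mathcal F_{l-1}]$ have $\ell^1$ norm at most $4$. Hence $D_{k+1}=D(t_k)+O_2(\eta)$. We sum using (A3). The Riemann sum error is $O(\sqrt{\varepsilon/N})$, and (2.8) follows. ∎

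The next two lemmas concern the first $L=\lceil N/16\kappa^2\rceil$ steps, from an arbitrary $S(0)$, under (A1) and (A2). On this interval (A3) holds with a constant depending only on $\kappa$, so Lemma 2.3 applies with $n=L$. Write $X=X(L)$, and let $\mathcal G$ be generated by the *schedule* $I_1,\dots,I_L$.

Let $l^+$ be the first $k\in(l,L]$ with $I_k=I_l$, or $\infty$ if there is none. Define vectors in $\mathbb R^L$ by
$$\hat h_k=h_{I_k}(k-1),\qquad\hat\theta_k=\theta_{I_k}(t_{k-1}),\qquad u=\hat h-\hat\theta,\qquad\zeta=\sigma-\tanh\hat h .$$
By (2.7), $\mathbb E|u|_4^4\le C\eta^2$. The $\zeta_k$ remain martingale differences when the schedule is given.

**Lemma 2.4.** *We have $\mathbb E\,\mathsf d(X|\mathcal G)\le C\eta$. Moreover, $\operatorname{Cov}(X|\mathcal G)\ge c\mathrm I$ with probability at least $1-C\eta$.*

**Proof.** Given the schedule, $\hat h=b+A\sigma$ and $X=x_0+\Gamma\sigma$ with deterministic $b$ and $x_0$, where
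$$A_{kl}=\beta J_{I_kI_l}1\{l<k<l^+\},\qquad\Gamma_k=a_{I_k}1\{k^+=\infty\}.$$
The rows $r_k$ of $A$ satisfy $|r_k|^2\le\kappa^2\varepsilon$.

*Step 1: good schedules.* Since $|\theta|\le\kappa\sqrt N$ and $|\dot\theta|\le2\kappa\sqrt N$, we have $\sum_i\sup_{t\le1}\theta_i^2\le10\kappa^2N$. So (1.1) applies to $G=\{i:\sup_{t\le1}\theta_i^2\le10\kappa^3\}$. Letting $\tau\to0$ gives $\sum_{G}a_ia_i^*\ge\kappa^{-1}\mathrm I$.

Put $H=\{I_1,\dots,I_L\}$ and $\varrho=\eta+\mathbb E[|u|_4^4|\mathcal G]^{1/2}$, so that $\mathbb E\varrho^2\le C\eta^2$. With probability at least $1-C\eta$,
$$\|A\|\le\tfrac12,\qquad\max_l|Ae_l|^2\le C\varepsilon,\qquad\sum_{i\in G\cap H}a_ia_i^*\ge c\mathrm I,\qquad\varrho\le\sqrt\eta.\tag{2.11}$$

For the first bound, write $r_k=P_k\beta J^0e_{I_k}$. Here $J^0$ is $J$ without its diagonal, and $P_k$ is a partial permutation matrix determined by $I_1,\dots,I_{k-1}$. The predictable part of $A^*A=\sum r_kr_k^*$ thus has norm at most $\|\beta J^0\|^2L/N\le\frac18$. Its martingale part is $O_2(\eta)$.

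For the second, apply Chernoff's bound to $\sum_k(\beta J_{I_kj})^2$, for each $j$. The mean is at most $\kappa^2\varepsilon$, and the terms are at most $\kappa^2\varepsilon^2$. For the third, note that $\mathbb P(i\in H)\ge c$, and that the sum equals its mean plus $O_2(\eta)$ by the Efron–Stein inequality. The fourth is Markov's inequality.

In Steps 2 and 3 we fix a schedule satisfying (2.11), and all expectations are conditional on it. Note that $|u|_4^2$ and $\sqrt\varepsilon|u|$ are $O_2(\varrho)$.

*Step 2: decoupling.* Let $\mathsf p$ be the law of the exit time of Brownian motion from $(-1,1)$. It satisfies
$$\int e^{-h^2\omega/2}\,\mathsf p(d\omega)=\operatorname{sech}h,\qquad\int e^\omega\,\mathsf p(d\omega)=1/\cos\sqrt2<e^2 .$$
At step $k$ we draw two more variables, conditionally independent of each other and of $\sigma_k$. The first, $g_k$, is standard normal. The second, $\omega_k$, has law $\cosh(\hat h_k)e^{-\hat h_k^2\omega/2}\mathsf p(d\omega)$, which is stochastically smaller than $\mathsf p$. Write $\mathbb E_{k-1}$ for expectation given the enlarged past, and put $\chi_k=\sigma_k-\omega_k\hat h_k$.

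Differentiating the first identity gives
$$\mathbb E_{k-1}\chi_k=0,\qquad\mathbb E_{k-1}\omega_k=\mathbb E_{k-1}\chi_k^2=\tanh(\hat h_k)/\hat h_k,\qquad\mathbb E_{k-1}\chi_k^4\le C.\tag{2.12}$$
For the last bound, use that $\operatorname{sech}^{(4)}/\operatorname{sech}$ is bounded and equals the tilted mean of $\omega^4h^4-6\omega^3h^2+3\omega^2\ge\frac12\omega^4h^4-15\omega^2$.

Let $\Omega=\operatorname{diag}(\omega)$ and $M=3\mathrm I+A+A^*-A^*\Omega A$. For independent symmetric matrices $Y_k$, Theorem 3.6 of [14] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_k\Big)\ge1\Big)\le e^{-s}\operatorname{tr}\exp\sum\ln\mathbb Ee^{sY_k},\qquad s>0 .$$
Apply this given $\sigma$, with $Y_k=\omega_kr_kr_k^*$ and $s=1/(\kappa^2\varepsilon)$. Since $\ln\mathbb Ee^{sY_k}\le2s\,r_kr_k^*$, we obtain $M\ge\mathrm I$ except with probability $Le^{-s/2}$. The exceptional event depends only on $\omega$. On it we replace $M^{1/2}$ by $\mathrm I$ below. Its contribution to all our moment bounds is negligible.

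Define
$$\Theta=b-A^*\Omega b+M\sigma+M^{1/2}g=\hat h+3\sigma+A^*\chi+M^{1/2}g .$$
The joint law of $(\sigma,\omega)$ is $\prod_k\frac12e^{\hat h_k\sigma_k-\omega_k\hat h_k^2/2}\mathsf p(d\omega_k)$. As $|\sigma|^2$ is constant, the law of $\sigma$ given $\omega$ is proportional to
$$\exp\big(\langle b-A^*\Omega b,\sigma\rangle+\tfrac12\langle\sigma,M\sigma\rangle\big).$$
Multiplication by the Gaussian density of $\Theta$ given $(\sigma,\omega)$ leaves $e^{\langle\Theta,\sigma\rangle}$ as the only factor depending on $\sigma$. Thus, *given $(\omega,\Theta)$ with $M\ge\mathrm I$, the spins $\sigma_k$ are independent with means $\tanh\Theta_k$.*

*Step 3: the conditional mean and covariance.* Let $\overline M\ge\mathrm I$ be obtained from $M$ by replacing $\omega_k$ with $\tanh(\hat\theta_k)/\hat\theta_k$. By (2.12),
$$\overline M-M=\sum_k(\omega_k-\mathbb E_{k-1}\omega_k)r_kr_k^*+A^*\operatorname{diag}(O(|u_k|))A=O_2(\varrho).$$
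On matrices $\ge\mathrm I$ the square root is Lipschitz in the Hilbert–Schmidt norm, and $g$ is independent of $\omega$. Hence $f=(M^{1/2}-\overline M^{1/2})g$ is $O_2(\varrho)$.

Put $E=\overline M^{1/2}-\sqrt3\,\mathrm I$. The identity $(\overline M^{1/2}+\sqrt3\,\mathrm I)E=\overline M-3\mathrm I$ shows that $E$ has columns of length $O(\sqrt\varepsilon)$. Then $2\sqrt3E+E^2=\overline M-3\mathrm I$ gives $E_{kk}=O(\varepsilon)$. We now have
$$\Theta=\hat\theta+3\sigma+\sqrt3g+u+z+f,\qquad z=A^*\chi+Eg .$$
Burkholder's inequality gives $\mathbb Ez_k^4\le C\varepsilon^2$.

Let $\phi_k=\tanh(\hat\theta_k+3\sigma_k+\sqrt3g_k)$. The conditional means of $\phi_k$ and $\phi_k^2$ are affine in $\tanh\hat h_k$. Therefore
$$\phi_k=\bar\phi_k+\alpha_ku_k+\lambda_k+O(u_k^2),\qquad1-\phi_k^2=\bar v_k+\psi_k+O(|u_k|).$$
Here $\lambda_k,\psi_k$ are bounded martingale differences, $\bar\phi_k,\alpha_k,\bar v_k$ are bounded and deterministic, $\bar v_k\geq0$, and $\bar v_k\ge c$ when $I_k\in G$. By (2.2) and orthogonality,
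$$\operatorname{Cov}(X|\omega,\Theta)=C_0+O_2(\varrho),\qquad C_0=\Gamma\operatorname{diag}(\bar v)\Gamma^*\ge c\mathrm I.\tag{2.13}$$
For the conditional mean we expand
$$\tanh\Theta_k=\bar\phi_k+\lambda_k+(\alpha_k+\bar v_k)u_k+\bar v_kz_k+\psi_k(u_k+z_k)+O(u_k^2+z_k^2+|f_k|).$$
The vector of remainders is $O_2(\varrho)$, and so is the martingale $\sum\Gamma_k\psi_ku_k$.

The sum $\sum\Gamma_k\psi_kz_k$ consists of two terms $\sum_{k,l}\Gamma_kF_{kl}\psi_k\gamma_l$, with $(F,\gamma)=(A^*,\chi)$ and $(E,g)$. For each of the parts $l<k$ and $l>k$, use orthogonality first in the larger index and then in the smaller. This bounds the second moment by $C\sum_{k,l}|\Gamma_k|^2F_{kl}^2\le C\eta^2$. The diagonal part has second moment at most $C\sum F_{kk}^2\le C\eta^2$.

Finally, $u=b-\hat\theta+A(\tanh(\hat\theta+u)+\zeta)$ and $\|A\|\le\frac12$. Hence, with a deterministic $\bar u$,
$$u=\bar u+\big(\mathrm I-A\operatorname{diag}(\operatorname{sech}^2\hat\theta)\big)^{-1}A\zeta+O_2(\varrho).$$
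Altogether,
$$\mathbb E[X|\omega,\Theta]=x_1+F_1\zeta+F_2\chi+F_3g+F_4\lambda+O_2(\varrho),$$
where $x_1$ and the $F_j$ are deterministic, $\|F_j\|\le C$, and the columns of $F_j$ have length $O(\sqrt\varepsilon)$.

The martingale differences $(\zeta_k,\chi_k,g_k,\lambda_k)$ have bounded fourth moments. Each of their conditional covariances is either $\tanh(\hat h_k)/\hat h_k$ or a polynomial of degree at most two in $\tanh\hat h_k$, with bounded coefficients. These functions are bounded and Lipschitz. By (2.2), replacing $\hat h$ with $\hat\theta$ changes the total conditional covariance by $O_2(\varrho)$ and makes it deterministic. Lemma 2.2 now gives
$$\mathsf d(X|\mathcal G)\le\mathbb E\big[\mathsf d(X|\mathcal G,\omega,\Theta)\,\big|\,\mathcal G\big]+C\varrho,\qquad\operatorname{Cov}(X|\mathcal G)\ge c\mathrm I .$$

*Step 4: the lattice scale.* Except with conditional probability $C\varrho$, the covariance in (2.13) is at least $c\mathrm I$, and all $|u_k|,|z_k|,|f_k|$ are at most $1$. Then
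$$\operatorname{sech}^2\Theta_k\ge v_k^0:=c\,1\{I_k\in G,\ |g_k|\le1\}.$$
Applying Lemma 2.1 and averaging over schedules, we get $\mathbb E\,\mathsf d(X|\mathcal G)\le C\eta+2\mathbb E\,\mathcal I(v^0)$.

The indicators $1\{i\in H\}$ are negatively associated [15]. So the mean of a product of nonnegative decreasing functions, one of each indicator, is at most the product of the means. Averaging first over $g$ and then over the schedule, we bound the mean of the integrand in $\mathcal I(v^0)$ by $\exp(-c\sum_{G}\sin^2\langle a_i,\tau\rangle)$. By (A2),
$$\mathbb E\,\mathcal I(v^0)\le C^de^{-c/\varepsilon}+(2\pi N^\kappa)^de^{-cN}\le C\eta,$$
because $d\le\eta^2/\varepsilon$ and $d\le\sqrt N$. ∎

**Lemma 2.5.** *We have $\mathsf d(X)\le C\eta$ and $\operatorname{Cov}X\ge c\mathrm I$.*

**Proof.** With $\Pi_k=\Phi(e_{I_k}e_{I_k}^*-N^{-1}\mathrm I)$,
$$\Delta_k=a_{I_k}\zeta_k+\Pi_k\big(\tanh h(k-1)-S(k-1)\big).$$
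If the last update of site $i$ up to time $k$ occurred at time $l$, put $\tilde S_i(k)=\tanh\hat\theta_l$ and $\tilde\zeta_i(k)=\zeta_l$. If there was none, put $\tilde S_i(k)=S_i(0)$ and $\tilde\zeta_i(k)=0$. The vector $v(k)=\tanh\theta(t_k)-\tilde S(k)\in[-2,2]^N$ depends only on $I_1,\dots,I_k$, and
$$\tanh h(k)-S(k)=v(k)-\tilde\zeta(k)+O_2(\sqrt{N\varepsilon}).$$
The error is $\mathcal F_k$-measurable. Applying $\Pi_{k+1}$ turns it into a martingale difference with second moment $O(\varepsilon^2)$. By (2.7),
$$X=x(t_L)+\sum_k\Psi_k\Pi_kv(k-1)+\sum_lc_l\zeta_l+O_2(\eta),\tag{2.14}$$
where
$$c_l=\Big(\Psi_l-1\{l^+\le L\}\Psi_{l^+}+\frac1N\sum_{l<k\le\min(l^+,L)}\Psi_k\Big)a_{I_l}.$$

The first sum in (2.14) is a $\mathcal G$-measurable martingale with increments $O(\sqrt\varepsilon)$. Writing $v=v(k-1)$, its conditional covariances are
$$V_k=\Psi_k\Big(\frac1N\sum_iv_i^2a_ia_i^*-\frac1{N^2}\Phi v(\Phi v)^*\Big)\Psi_k^*\le\frac CN\mathrm I .$$
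Changing one site of the schedule alters at most two components of each $v(k)$, and thus changes $\sum V_k$ by $O(\varepsilon)$. By Efron–Stein, $\sum V_k$ equals its mean plus $O_2(\eta)$.

The second sum has mean zero given $\mathcal G$, and conditional covariance $\sum_l\mathbb E[\operatorname{sech}^2\hat h_l|\mathcal G]\,c_lc_l^*$. Changing one site of the schedule alters at most three pairs $(I_l,l^+)$. Hence $\sum c_lc_l^*$ and $\sum\operatorname{sech}^2(\hat\theta_l)c_lc_l^*$ also equal their means plus $O_2(\eta)$. Call the latter mean $C_0$.

Since $l^+$ is independent of $I_l$, we have $\mathbb Ec_lc_l^*\le(C/N)\mathrm I$. It follows that $\mathbb E\|\sum c_lc_l^*\|\le C$. Now (2.2), (2.4) and Cauchy–Schwarz give
$$\mathbb E|\operatorname{Cov}(X|\mathcal G)-C_0|\le C\eta .$$
The second claim of Lemma 2.4 forces $C_0\ge c\mathrm I$. The first claim and Lemma 2.2 complete the proof. ∎

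**Proof of Theorem 1.1.** Condition on $\mathcal F=\mathcal F_{n-L}$. By the Markov property and Lemma 2.5, $\mathsf d(X(n)|\mathcal F)\le C\eta$ and $\operatorname{Cov}(X(n)|\mathcal F)\ge c\mathrm I$.

Split the integral (1.2) at $t_{n-L}$, writing $\Sigma(t_n)=V+C_0$ with $V$ the earlier part. By Lemma 2.3 and (2.4),
$$\mathbb E[X(n)|\mathcal F]=x(t_n)+\sum_{k\le n-L}\Psi_k\Delta_k+O_2(\eta),\qquad\mathbb E|\operatorname{Cov}(X(n)|\mathcal F)-C_0|\le C\eta .$$
In particular $C_0\ge c\mathrm I$. By (A3), $\|V\|\le C$ and $\sum|\Psi_k\Delta_k|^4\le C\eta^2$. The remaining hypothesis of Lemma 2.2 is (2.8). That lemma and (2.3) give $\mathcal E(n)\le C\eta$. ∎

**Proof of Corollary 1.2.** The local fields are bounded, so $c\mathrm I\le Q\le\mathrm I$. Since $Q^{-1/2}BQ^{1/2}=Q^{1/2}(Q^{-1}-K)Q^{1/2}\ge c\mathrm I$, we have $\|e^{-tB}\|\le Ce^{-ct}$. The function $z=x-y$ satisfies
$$\dot z=-Bz+O(|\Phi^*Kz|_4^2),\qquad|B(t)-B|+|D(t)-2Q|\le C\sqrt\varepsilon|z| .$$
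For the bound on $D$, note that $m$ may be replaced there by its block average $\Phi^*x$.

Let $|u|\le\delta/\sqrt\varepsilon$ with $\delta=\delta(\kappa)$ small. This fails with probability $O(\eta^2)$. By (2.1) and Gronwall's inequality, $|z(t)|\le Ce^{-ct}|u|$, and (A3) holds for all $n$ with a constant depending only on $\kappa$. By Duhamel's formula, $\Sigma(t)$ differs from
$$2\int_0^te^{-sB}Qe^{-sB^*}ds=(\mathrm I-e^{-2tB})B^{-1}Q$$
by at most $C\sqrt\varepsilon|u|$, which has mean $O(\eta)$. The displayed matrix is at least $c\mathrm I$ for $t\ge1/\kappa$.

Also, $r(t)=|z(t)-e^{-tB}u|$ satisfies
$$r(t)\le C\int_0^te^{-c(t-s)}\big(|\Phi^*Ke^{-sB}u|_4^2+\delta r(s)\big)ds .$$
The first term in the bracket has mean $O(\eta)$ by the moment assumption. Hence so does $r(t)$, on the event considered. Theorem 1.1, (2.3) and $\varepsilon\le\kappa d/N$ give the result. ∎

In the remaining proofs, $x(t)$ converges exponentially to a fixed point $y$ with $\|Q(y)K\|\le1-c$ and $K>0$. Then $B(t)-B$ and $D(t)-2Q$ are $O(N^Ce^{-ct})$, and (A2) gives $Q\ge c\mathrm I$. By (2.3),
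$$\|\mathcal N(x(t),\Sigma(t))-\mathcal N(y,\Sigma_*)\|_1\le C/N\quad\text{for }t\ge N,\qquad\Sigma_*=(Q^{-1}-K)^{-1}.\tag{2.15}$$

**Proof of Proposition 1.3.** Each block average of $m$ solves $\dot s=\tanh\beta s-s$, and $\beta(1-s_*^2)<1$. This gives (A3) and (2.15).

(a) Let $\nu_0$ be the Gibbs measure conditioned on $\mathcal S_0$. It is a product over blocks. By Stirling's formula, the configurations adjacent to the complement of $\mathcal S_0$ have mass at most $de^{-c\ell}$. So $N^2$ steps change $\nu_0$ by $O(1/N)$. By convexity and (2.15), it suffices to bound from below the distance between the law of $X$ under $\nu_0$ and the discretization of $\mathcal N(y,\Sigma_*)$.

Both laws are products. For one coordinate $\sqrt\ell s_*+u$ with $|u|\le1$, Stirling's formula shows that the ratio of their masses is
$$c_\ell\exp\big(\ell^{-1/2}(\alpha_1u+\alpha_3u^3)+O(1/\ell)\big),\qquad\alpha_3=-\frac{s_*}{3(1-s_*^2)^2}\ne0 .$$
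Whatever the value of $c_\ell$, the two factors are at distance at least $c\ell^{-1/2}$. The inequality
$$\|P^{\otimes d}-P'^{\otimes d}\|_1\ge c\min\{1,\sqrt d\,\|P-P'\|_1\}$$
of [16] proves (a).

(b) Observed at its own update times, the first block is a Markov chain. From any state it reaches the all-plus state in $\ell$ updates with probability at least $c^\ell\ell!/\ell^\ell\ge e^{-C_1\ell}$. By Doeblin's argument, its law is within $o(1)$ of its symmetric equilibrium when $n\ge e^{C\ell}$. Thus $\mathbb P(X_1(n)\le0)\ge\frac12-o(1)$, while the Gaussian gives the corresponding cells mass $o(1)$. ∎

We turn to the Hopfield model, where $K=\beta\Xi\Xi^*/N$. We use two standard bounds [17, Theorems 4.4.5 and 4.6.1], each valid with probability at least $1-2e^{-t^2}$. A $p\times k$ matrix of independent signs has norm at most $C(\sqrt p+\sqrt k+t)$, and the singular values of $\Xi$ are within $C(\sqrt p+t)$ of $\sqrt N$. With a union bound, they imply that almost surely, for any fixed $\alpha\in(0,1)$ and large $N$,
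$$\|K-\beta\mathrm I\|=o(1),\qquad|a_i|^2=(1+o(1))\frac pN,\qquad\max_{|G|\le\alpha N}\Big\|\sum_{i\in G}a_ia_i^*\Big\|\le C\alpha\ln\frac e\alpha.\tag{2.16}$$

**Lemma 2.6.** *If $p\ln N=o(N)$, then almost surely (A1) and (A2) hold for large $N$, with a fixed $\kappa$.*

**Proof.** (A1) follows from (2.16). So does the covolume bound, since $\Lambda\subset2(\Xi\Xi^*)^{-1/2}\mathbb Z^p$. Let
$$\Lambda_0=\Big\{u\in\tfrac\pi2\mathbb Z^p:\sum u_\mu\in\pi\mathbb Z\Big\},\qquad r(u)=\min\{1,\operatorname{dist}(u,\Lambda_0)\}.$$
For a column $\xi$ of $\Xi$, the function $\sin^2\langle\xi,u\rangle$ is $\Lambda_0$-periodic, and
$$\mathbb E\sin^2\langle\xi,u\rangle=\tfrac12\Big(1-\prod_\mu\cos2u_\mu\Big)\ge\tfrac13r(u)^2,\qquad\mathbb E\sin^4\langle\xi,u\rangle\le3r(u)^4 .$$
To see the first bound, let $u'$ be a nearest point of $\frac\pi2\mathbb Z^p$. The product is nonpositive if $u'\notin\Lambda_0$, and at most $e^{-2|u-u'|^2}$ otherwise.

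By the Paley–Zygmund and Chernoff inequalities, at least $N/200$ columns satisfy $|\sin\langle\xi,u\rangle|\ge r(u)/3$, except with probability $e^{-cN}$. An $N^{-3}$-net of $[0,\pi]^p$ has $e^{o(N)}$ points. So the same statement, with $r(u)/4$, holds simultaneously for all $u$ with $r(u)\ge1/N$. Rescaling about the nearest point of $\Lambda_0$ extends it to all $u$, with $r(u)/8$. Setting $\tau=(\Xi\Xi^*)^{1/2}u$, we obtain $\Lambda'=(\Xi\Xi^*)^{1/2}\Lambda_0$, and (1.1) for large $\kappa$. ∎

**Proof of Theorem 1.4.** By symmetry we take $s>0$. Put $F(x)=\Phi\tanh(\Phi^*Kx)$ and $x^\mu=\Phi\xi^\mu$, so that $\Phi^*x^\mu=\xi^\mu$. By (2.16), uniformly in $\mu$ and $|s|\le1$,
$$F(sx^\mu)=\tanh(\beta s)x^\mu+o(\sqrt N).\tag{2.17}$$
If $|x-s_*x^\mu|\le3\rho\sqrt N$, then all but $C\rho N$ components of $\Phi^*Kx$ are within $\sqrt\rho$ of $\pm\beta s_*$. For small fixed $\rho$, (2.16) therefore gives $\|DF(x)\|=\|Q(x)K\|\le1-\gamma$ on this ball, with a constant $\gamma>0$. Hence $F$ has a fixed point $y=s_*x^\mu+o(\sqrt N)$. Trajectories that start within $\rho\sqrt N$ of $y$ satisfy (2.15), and (A3) for all $n$.

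By (2.17) and Gronwall's inequality, an admissible trajectory follows $s(t)x^\mu$ for bounded times, where $\dot s=\tanh\beta s-s$. If $\delta$ is small, it is within $\frac12\rho\sqrt N$ of $y$ at a fixed integer time $t_*$. So it satisfies (A3) and (2.15) as well.

We also need a confinement estimate. Fix $0<r\le\rho$, and let $|X(0)-y|\le r\sqrt N$. We claim that, with probability at least $1-e^{-cN}$,
$$|X(k)-y|\le r\sqrt N\big(e^{-\gamma k/N}+\tfrac12\big)\qquad\text{for all }k\le e^{cN}.\tag{2.18}$$

By (2.10), $|w_i(k)|\le2$. Let $b=48/(\gamma r)$ and let $v$ be a unit vector. The components of $\Phi^*v$ exceeding $b/\sqrt N$ in modulus contribute at most $2\sqrt N/b$ to $\langle\Phi^*v,w(k)\rangle$. By Azuma's inequality, the others contribute at most $\sqrt N/b$, except with probability $e^{-N/(32b^4)}$. A net of $5^p$ vectors and a union bound give $|\Phi w(k)|\le\gamma r\sqrt N/8$ for all $k\le e^{cN}$, with the required probability.

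Put $Y=X-\Phi w-y$. As long as $|X(k)-y|\le2\rho\sqrt N$, (2.10) gives
$$|Y(k+1)|\le(1-\gamma/N)|Y(k)|+N^{-1}\big(|\Phi w(k)|+\kappa\eta\big).$$
Since $\eta=o(\sqrt N)$, (2.18) follows by induction.

(a) We may assume that $p/\sqrt N$ is small. Theorem 1.1 then covers $n\le3N^2$. Let $3N^2<n\le e^{cN}$. By (2.9), $X(t_*N)$ is within $\rho\sqrt N$ of $y$, except with probability $Cp/N$. By (2.18), the same is true of $X(n-N^2)$. Apply Theorem 1.1 to the last $N^2$ steps, and use (2.15) for both the restarted and the original trajectory.

(b) Suppose that the maximum tends to zero along a subsequence. Let $r=\min\{\rho,\delta/2\}$ and $\mathcal S_0=\{S:|\Phi S-y|\le r\sqrt N\}$. These configurations are admissible. Start the dynamics from the Gibbs measure conditioned on $\mathcal S_0$, denoted by $\nu_0$.

By invariance of the Gibbs measure, the law at time $N^2$ is at most $\nu_0$ on $\mathcal S_0$. By (2.18), it gives $\mathcal S_0$ mass $1-o(1)$. It is therefore within $o(1)$ of $\nu_0$. By (2.15), the law of $X$ under $\nu_0$ is then within $o(1)$ of the discretization of $\mathcal N(y,\Sigma_*)$.

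The description of $\Lambda'$ in Lemma 2.6 gives $\Lambda\supset4(\Xi\Xi^*)^{-1/2}\mathbb Z^p$, so the cells have diameter $o(1)$. Add an independent $\mathcal N(0,K^{-1})$ vector to $X-y$. By (2.3), the resulting law is within $o(1)$ of
$$\mathcal N_0=\mathcal N(0,\Sigma_*+K^{-1})=\mathcal N\big(0,(K-KQK)^{-1}\big).$$

We can also compute this law directly. Put $\theta=\Phi^*Ky$ and $s=\Phi^*Ku$. Summing over the spins shows that its density with respect to $\mathcal N_0$ is proportional to $e^{R(u)}P_u(\mathcal S_0)$. Here $P_u$ is the product measure with means $\tanh(\theta+s)$, and
$$R(u)=\sum_i\Big[\ln\frac{\cosh(\theta_i+s_i)}{\cosh\theta_i}-s_i\tanh\theta_i-\tfrac12s_i^2\operatorname{sech}^2\theta_i\Big].$$
Under $P_u$, the vector $X$ has mean $F(y+u)$ and total variance at most $p$. Thus $P_u(\mathcal S_0)\to1$ in $\mathcal N_0$-probability. It follows that $R(u)$ differs from a constant, depending on $N$, by $o(1)$ in probability.

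The shift of $\mathcal N_0$ by the bounded vector $e=y/\sqrt N$ has a density bounded in $L^2(\mathcal N_0)$. Consequently $R(u+e)-R(u)\to0$ in probability. On the other hand, with $s(\lambda)=\Phi^*K(u+\lambda e)$,
$$R(u)-R(u+e)=\int_0^1\Big[\frac1{\sqrt N}\sum_i\theta_i\tanh\theta_i\operatorname{sech}^2\theta_i\;s_i(\lambda)^2+O\big(|s(\lambda)|_6^3\big)\Big]d\lambda .$$
Each $s_i(\lambda)$ is Gaussian, with mean $O(\sqrt\varepsilon)$ and variance of order $\varepsilon$. The error term therefore has mean $O(\eta\sqrt\varepsilon)=o(\eta)$.

The coefficients in the sum are bounded and nonnegative. At least half of them exceed some $c>0$, since $\theta=\beta s_*\xi^\mu+o(\sqrt N)$. So the main term has mean at least $c\eta$ and $L^2$ norm at most $C\eta$. By the Paley–Zygmund inequality, $R(u)-R(u+e)\ge c\eta$ with probability bounded away from zero. As $\liminf\eta>0$, this is a contradiction. ∎
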